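# The Accuracy of the Dependent Wild Bootstrap for Change-Point Tests in Hilbert Space Valued Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the dependent wild bootstrap approximates the null distribution of the epidemic CUSUM statistic of a strongly mixing Hilbert space valued random field on $\{1,\dots,n\}^d$. With bandwidth $q$ and a kernel of order $\kappa$, the Kolmogorov distance is at most $q^{-\kappa}+(q/n)^{d/2}$ up to a factor $n^{o(1)}$, and both terms are sharp. The Cramér–von Mises statistic is covered for every weight function. The Brownian sheet limit has an error of order $n^{-1/2}$ even for white noise with known variance. Hence a smooth kernel gives the bootstrap a better rate than the limit distribution in every dimension $d\ge2$, although not for time series. For real-valued fields we identify the over-rejection caused by small bandwidths. We also give a modified bootstrap with the optimal rate $n^{-d/2+o(1)}$. The main tool is a coupling with a stationary Gaussian field under which all unnormalized rectangular sums differ by $n^{o(1)}$.

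*Keywords:* change-point detection, dependent wild bootstrap, strong approximation, bandwidth, random fields

## 1. Introduction

### 1.1. Change-point tests and their critical values

Let $(X_j)$ be a random field with values in a separable Hilbert space $H$, observed on $\Lambda=\{1,\dots,n\}^d$, and put $N=n^d$. To test for a change of the mean on an unknown block $B\subseteq\Lambda$, Bucchia and Wendler [8] use
$$T_n=T(X),\qquad T(x)=N^{-1/2}\max_B\Big\|\sum_{j\in B}x_j-\frac{\#B}{N}\sum_{j\in\Lambda}x_j\Big\|.$$
Applied to indicator functions, this is a Cramér–von Mises test for a change in distribution. They prove that $T_n$ converges to a functional of a Brownian sheet. They also prove that Shao's dependent wild bootstrap [23] is consistent if its bandwidth satisfies $q\to\infty$ and $q=o(\sqrt n)$. Related bootstrap tests for functional time series are studied in [9, 24].

Consistency does not tell the user which bandwidth or kernel to take, and the choice matters. In one simulation in [8], with $d=2$ and $n=50$, the bandwidths $2$, $6$ and $10$ give empirical sizes $0.67$, $0.15$ and $0.04$ at the nominal level $0.05$. The authors leave the choice open. Nor does consistency say whether the bootstrap does anything beyond replacing an estimator of the long-run covariance.

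The first aim of this paper is to answer these questions at the level of rates. The answer depends on the dimension. The limit distribution ignores that the faces of a block move in steps of size $1/n$. This causes an error of order $n^{-1/2}$, which is familiar for random walks [1, 25]. For $d\ge2$ this error is much larger than the sampling error $n^{-d/2}$, and we show that the bootstrap does not make it.

### 1.2. Rates for Gaussian and bootstrap approximations

Higher-order accuracy of block bootstraps is known for smooth functions of means [14]. Optimal bandwidths for variance estimation are derived in [20, 23], and our bandwidth exponents arise from the same balance of bias and variance. These results do not apply to a maximum over blocks. For maxima with a possibly degenerate covariance, the bound in [11] for independent summands is $N^{-1/4}$ up to logarithms; see [17] for spatial data. In the plane, $N^{-1/4}$ is exactly the error $n^{-1/2}$ that we need to beat.

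Our second aim is therefore a Gaussian approximation at the rate $N^{-1/2+o(1)}$. For sequences, such couplings go back to Komlós, Major and Tusnády [16]; see [2] for dependent sequences. Independent fields are treated in [22], and dependent fields in [3] and recently in [6]. We are not aware of an earlier approximation at this rate for dependent fields with values in an infinite-dimensional space.

The proof builds on several known ideas:

- moving a distribution to a Gaussian one along an Ornstein–Uhlenbeck flow [21];
- estimating the velocity of this flow by Stein's method [5, 13, 18], here in its local form [10];
- the dyadic factorization of rectangles used in discrepancy theory [19].

The new step is to run the flow at the speed $\Sigma^{-1/2}$, where $\Sigma$ is the covariance matrix. This produces a single coupling whose error is small in each direction, whatever the dimension (Proposition 1). It can be seen as a directional counterpart of Zhai's Wasserstein bound [26].

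Section 2 contains the results and Section 3 their consequences for the bandwidth. The proofs are in Section 4.

### 1.3. Notations

A block is a product of $d$ integer intervals, and distances in $\mathbb Z^d$ are taken in the maximum norm. For $x\in H^\Lambda$ put $|x|_n=\max_B\|\sum_{j\in B}x_j\|$. The map $T$ is a seminorm with $T(x)\le2N^{-1/2}|x|_n$.

We write $\alpha_{k,l}(r)$ for the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over events determined by $X$ on two sets of at most $k$ and $l$ sites at distance at least $r$. As in [8], $\rho_{\mathbb R}(r)$ is the supremum of the maximal correlations between $X$ on two sets whose projections on some coordinate axis have distance at least $r$.

A sequence is *negligible* if it is $O(n^{-A})$ for every $A$. For random or deterministic $U_n$ and numbers $\beta_n$, we write
$$U_n\prec\beta_n\quad\text{if}\quad\|U_n\|_{L^p}\le C_{p,\varepsilon}\,n^\varepsilon\beta_n\ \text{ for all }p<\infty,\ \varepsilon>0 .$$
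If further deterministic parameters occur, $C_{p,\varepsilon}$ must not depend on them. This relation is preserved by maxima over polynomially many variables. It implies that $\Pr(\|U_n\|>n^\varepsilon\beta_n)$ is negligible.

We encode all block sums in one Euclidean vector. Let $L=1+\lceil\log_2n\rceil$, and let $\mathcal D$ be the family of products of $d$ dyadic subintervals of $\{1,\dots,2^{L-1}\}$. Put $\varphi_j=(1_{\{j\in D\}})_{D\in\mathcal D}$. Each block $B$ is a disjoint union of at most $(2L)^d$ members of $\mathcal D$. The indicator $a_B\in\mathbb R^{\mathcal D}$ of such a subfamily satisfies
$$\langle a_B,\varphi_j\rangle=1_B(j),\qquad\|\varphi_j\|^2=L^d,\qquad\|a_B\|^2\le(2L)^d.\tag{1}$$

Let $(e_k)$ be an orthonormal basis of $H$, continued by zeros if $\dim H<\infty$. Let $P$ be the projection on the span of $e_1,\dots,e_N$. For $h\in H$, $x\in H^\Lambda$ and $w\in\mathbb R^{\mathcal D}\otimes\mathbb R^N$ define
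$$\psi(h)=\big(\sqrt k\,\langle h,e_k\rangle\big)_{k\le N},\qquad W(x)=\sum_{j\in\Lambda}\varphi_j\otimes\psi(x_j),\qquad J_Bw=\sum_{k\le N}\frac{\langle a_B,w(\cdot,k)\rangle}{\sqrt k}\,e_k .$$
Then
$$J_BW(x)=\sum_{j\in B}Px_j.\tag{2}$$

## 2. Main results

### 2.1. Gaussian approximation for random fields

Throughout, $(X_j)_{j\in\mathbb Z^d}$ is strictly stationary and not almost surely constant. It has mean $\mu$, and $Y_j=X_j-\mu$. We assume:

**(A1)** There is $a_0\ge0$ such that $\bar\alpha(r)=\sup_{k,l}(k+l)^{-a_0}\alpha_{k,l}(r)$ decays faster than any power of $r$.

**(A2)** $\mathrm E\big(\sum_kk^\theta\langle Y_0,e_k\rangle^2\big)^p<\infty$ for all $\theta<1$ and $p<\infty$.

**(A3)** There is $c>0$ such that $\operatorname{var}\sum_j\langle h_j,X_j\rangle\ge c\sum_j\operatorname{var}\langle h_j,X_j\rangle$ for every finitely supported family $(h_j)$ in $H$.

**Remark 1.** In finite dimension, (A2) says that all moments exist. For curves in $L^2[0,1]$, it holds with the Fourier basis if the supremum and the total variation have all moments.

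Condition (A3) holds if $\rho=\rho_{\mathbb R}(1)<1$, by a standard argument (see [7]). Split the sum into its parts in parallel coordinate hyperplanes. Changing the signs of these parts multiplies the variance by at most $(1+\rho)/(1-\rho)$. Average over the signs and repeat for each axis.

For a Gaussian field with covariances $\gamma(h)$ and spectral density $f(\lambda)=\sum_h\gamma(h)e^{i\langle h,\lambda\rangle}$, maximal correlations equal linear ones [15]. Hence
$$\alpha_{k,l}(r)\le\frac1{\inf f}\sum_{\|h\|\ge r}|\gamma(h)|,\qquad\rho_{\mathbb R}(1)\le1-\frac{\inf f}{\sup f}.$$
So (A1) and (A3) hold for the autoregressive fields simulated in [8], and for their square integrable pointwise transforms.

Let $G$ denote the centered Gaussian field with the same covariance operators as $X$, and put $F_n(x)=\Pr(T(G)\le x)$.

**Theorem 1.** *For each $n$, the fields $X$ and $G$ can be defined on one probability space so that*
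$$\max_{B\subseteq\Lambda}\Big\|\sum_{j\in B}(X_j-\mu-G_j)\Big\|\prec1 .$$
*Moreover, $\sup_x|\Pr(T_n\le x)-F_n(x)|\prec n^{-d/2}$.*

### 2.2. Accuracy of the dependent wild bootstrap

Let $1\le q\le n$ be an integer. Let $(V_j)$ be a centered Gaussian field, independent of $X$, with $\operatorname{cov}(V_i,V_j)=\omega((i-j)/q)$. We assume that the kernel $\omega$ decays faster than any power at infinity, and that
$$|1-\omega(x)|\le C\|x\|^\kappa\qquad\text{for some }\kappa\in(0,2].$$
The exponential and Bartlett kernels used in [8] have $\kappa=1$. The Gaussian kernel has $\kappa=2$.

We allow both mean estimators $\hat\mu(j)$ of [8]. The first is the sample mean $\bar X_n$. The second takes separate averages on and off a data-dependent block $\hat C_n$, where $\#\hat C_n/N$ stays in a fixed compact subset of $(0,1)$. Put
$$X_j^\star=V_j\{X_j-\hat\mu(j)\},\qquad T_n^\star=T(X^\star),\qquad D_n=\sup_x\big|\Pr(T_n^\star\le x\mid X)-\Pr(T_n\le x)\big|.$$
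For a fixed $\alpha\in(0,1)$, let $c_n^\star$ be the conditional $(1-\alpha)$-quantile of $T_n^\star$.

**Theorem 2.** *Let $\delta_n=q^{-\kappa}+(q/n)^{d/2}$. On an enlarged probability space there is a copy $G'$ of $G$, independent of $X$, with $N^{-1/2}|X^\star-G'|_n\prec\delta_n$. Furthermore,*
$$D_n\prec\delta_n\qquad\text{and}\qquad|\Pr(T_n>c_n^\star)-\alpha|\prec\delta_n .$$

**Corollary 1.** *Let $(U_j)$ be a strictly stationary $\mathbb R^s$-valued field with (A1) and $\rho_{\mathbb R}(1)<1$. Let $w\ge0$ be integrable, and suppose that $X_j=1_{\{U_j\le\cdot\}}\in L^2(\mathbb R^s,w)$ is not almost surely constant. Then $X$ satisfies (A1)–(A3), with a basis that depends only on $w$. In particular, the distributional bounds in Theorems 1 and 2 hold for the Cramér–von Mises statistic $T_{n,w}=T_n^2$ of [8].*

The next theorem shows that these rates are sharp and compares them with the limit distribution. Let $\mathbb B$ be the standard Brownian sheet, and put
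$$T_\infty=\sup_R\big|\mathbb B(R)-\operatorname{vol}(R)\,\mathbb B([0,1]^d)\big|,$$
where $R$ runs through the rectangles in $[0,1]^d$. For $H=\mathbb R$ and $\gamma(h)=\operatorname{cov}(X_0,X_h)$, put
$$\tau^2=\sum_h\gamma(h),\qquad\tau_q^2=\sum_h\omega(h/q)\gamma(h).$$
We use the condition
$$\liminf_{q\to\infty}q^\kappa|\tau^2-\tau_q^2|>0.\tag{3}$$
It holds, with $\tau_q^2<\tau^2$, if $\gamma\ge0$, $\gamma(h)>0$ for some $h\neq0$, and $1-\omega(x)\ge c\|x\|^\kappa$ near zero.

**Theorem 3.** *Let $H=\mathbb R$ and $q=\lfloor n^\beta\rfloor$ with $0<\beta<1$.*

*(a) If the $X_j$ are independent and standard normal, then for every $x>0$*
$$\Pr(T_\infty>x)-\Pr(T_n>x)=n^{-1/2+o(1)} .$$

*(b) If (3) holds and $\beta<d/(d+2\kappa)$, there are constants $0<c_1<c_2$ such that for large $n$*
$$c_1\le\frac{\Pr(T_n>c_n^\star)-\alpha}{\tau^2-\tau_q^2}\le c_2 .$$

*(c) If $X$ is Gaussian, (3) holds and $\hat\mu=\bar X_n$, then $\|D_n\|_{L^2}=\delta_n\,n^{o(1)}$.*

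### 2.3. A bootstrap with the optimal rate

A nonconstant positive definite kernel cannot have $\kappa>2$, so no choice of kernel removes the term $q^{-\kappa}$. It can be removed by using a flat kernel and taking the positive part of the resulting matrix, as Politis [27] does for spectral density matrices.

Put $\hat\xi_j=\varphi_j\otimes\psi(X_j-\bar X_n)$. With a standard normal vector $Z$ independent of $X$, define
$$\hat\Sigma=\sum_{i,j\in\Lambda:\ \|i-j\|<q}\hat\xi_i\hat\xi_j^\top,\qquad W^\circ=(\hat\Sigma_+)^{1/2}Z,\qquad T_n^\circ=N^{-1/2}\max_B\Big\|J_BW^\circ-\frac{\#B}NJ_\Lambda W^\circ\Big\|.$$

**Theorem 4.** *Suppose that $q=n^{o(1)}$ and that $\bar\alpha(q)$ is negligible. (Under exponential mixing, $q=\lceil\log^2n\rceil$ will do.) Then*
$$\sup_x\big|\Pr(T_n^\circ\le x\mid X)-\Pr(T_n\le x)\big|\prec n^{-d/2},$$
*and the same bound holds for the size error of the resulting test. No estimator of the distribution function of $T_n$ has expected uniform error $o(n^{-d/2})$ uniformly over real Gaussian white noise with variance in $[1,4]$.*

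## 3. Consequences for the bandwidth

By Theorems 2 and 3(c), the best exponent of the bandwidth for the distance $D_n$ and the resulting rate are
$$q=n^{d/(d+2\kappa)},\qquad\delta_n\asymp n^{-\kappa d/(d+2\kappa)} .$$
The table gives the errors up to factors $n^{o(1)}$.

| $d$ | Limit law, known variance | Bootstrap, $\kappa=1$ | Bootstrap, $\kappa=2$ | Theorem 4 |
|---|---|---|---|---|
| 1 | $n^{-1/2}$ | $n^{-1/3}$ at $q=n^{1/3}$ | $n^{-2/5}$ at $q=n^{1/5}$ | $n^{-1/2}$ |
| 2 | $n^{-1/2}$ | $n^{-1/2}$ at $q=n^{1/2}$ | $n^{-2/3}$ at $q=n^{1/3}$ | $n^{-1}$ |
| 3 | $n^{-1/2}$ | $n^{-3/5}$ at $q=n^{3/5}$ | $n^{-6/7}$ at $q=n^{3/7}$ | $n^{-3/2}$ |

The dependent wild bootstrap improves on the rate $n^{-1/2}$ exactly when $2\kappa(d-1)>d$. In the plane, the kernels used in [8] only match this rate, and a smooth kernel improves on it. For $\kappa=1$ and $d\ge2$, the best bandwidth lies outside the range $q=o(\sqrt n)$ covered by [8].

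Theorem 3(b) shows that, for positively correlated real data, a bandwidth below the optimal order leads to over-rejection of exact order $q^{-\kappa}$. This agrees with the pattern observed in [8] for the Cramér–von Mises test.

These conclusions concern exponents and do not provide constants for small samples. They need a faster mixing rate and more regularity than the consistency theorem of [8]. We also do not claim that the bound on the size error is sharp for large bandwidths.

## 4. Proofs

### 4.1. Preliminary results

By a diagonal argument, we can choose integers $m=m_n=n^{o(1)}$ such that $\bar\alpha(m)$ and $\sup_{\|x\|\ge m}|\omega(x)|$ are negligible. Then $\alpha_n:=\alpha_{N,N}(m)$ is negligible. Put $M=(2m)^d$.

We use Davydov's inequality $|\operatorname{cov}(U,U')|\le8\alpha^{1-1/r-1/s}\|U\|_{L^r}\|U'\|_{L^s}$, where $\alpha$ is the strong mixing coefficient of $U$ and $U'$ (see [12]). We also use the following facts about centered Gaussian measures (see [4]):

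- They are log-concave, and all moments of a seminorm are equivalent.
- A symmetric convex set and a symmetric slab are nonnegatively correlated (Khatri–Šidák).
- For standard normal $Z$, one has $\exp(\langle h,Z\rangle-\|h\|^2/2)=\sum_{k\ge0}I_k(h^{\otimes k})/k!$. Here $I_k$ is linear, and $\|I_k(Q)\|_{L^p}\le p^{k/2}\sqrt{k!}\,\|Q\|$ for $p\ge2$.

**Lemma 1.** *Let $\zeta$ be independent of $X$. Consider at most $N$ random elements $U_i$ of a Hilbert space, where $U_i$ is a function of $\zeta$ and of $X$ on a set $A_i\subseteq\Lambda$. Suppose that each $A_i$ is at distance less than $m$ from at most $n^{o(1)}$ of the others. If*
$$\mathrm E[U_i\mid\zeta]=0,\qquad\|U_i\|\prec\beta,\qquad\sum_i\mathrm E[\|U_i\|^2\mid\zeta]\prec v^2,$$
*then $\|\sum_iU_i\|\prec v+\beta$.*

*Proof.* By greedy colouring, we may assume that the sets have mutual distance at least $m$. Let the $U_i$ be real, condition on $\zeta$, and expand $(\sum_iU_i)^{2p}$ for an integer $p$. By Davydov's inequality, the conditional expectation of each monomial differs from its value for independent copies by at most $C_p\alpha_n^{1/2}\max_i\mathrm E[U_i^{4p}\mid\zeta]^{1/2}$. There are at most $N^{2p}$ monomials. Rosenthal's inequality for independent variables gives
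$$\mathrm E\Big[\Big(\sum_iU_i\Big)^{2p}\Bigm|\zeta\Big]\le C_p\Big(\sum_i\mathrm E[U_i^2\mid\zeta]\Big)^p+C_p\sum_i\mathrm E[U_i^{4p}\mid\zeta]^{1/2}.$$
Hence $\|\sum_iU_i\|_{L^{2p}}\le C_{p,\varepsilon}n^\varepsilon(v+N^{1/(2p)}\beta)$. This suffices, because $p$ is arbitrary.

In finite dimension, apply the real case to $\langle U_i,g\rangle$, where $g$ is an independent standard normal vector that is adjoined to $\zeta$. The constants do not depend on the dimension, so the general case follows by monotone convergence. ∎

**Proposition 1.** *For $j\in\Lambda$, let $\xi_j$ be a centered function of $X_j$ with values in a Euclidean space of any dimension. Put*
$$W=\sum_j\xi_j,\qquad\Sigma=\operatorname{cov}W,\qquad\Sigma_0=\sum_j\operatorname{cov}\xi_j .$$
*Suppose that $\|\xi_j\|\prec1$ and $\Sigma_0\le K\Sigma$ for a constant $K$. Then, on an enlarged probability space, there is $\tilde W\sim\mathcal N(0,\Sigma)$ such that $\langle a,W-\tilde W\rangle\prec1$, uniformly in deterministic unit vectors $a$.*

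*Proof.* **Step 1: Truncation.** There is $t=n^{o(1)}\ge1$ such that $\max_j\Pr(\|\xi_j\|>t)$ is negligible. Truncating at $t$ and recentering changes $\xi_j$ negligibly in every $L^p$. It therefore changes $\Sigma$ and $\Sigma_0$ negligibly in operator norm. After division by $2t$ and an increase of $K$, we may assume
$$\|\xi_j\|\le1,\qquad\Sigma_0\le K\sigma^2,\qquad\text{where }\sigma=(\Sigma+M^2I)^{1/2}.$$
It suffices to construct $x_\infty\sim\mathcal N(0,\sigma^2)$ with $\langle a,W-x_\infty\rangle\prec1$. Indeed, $\sigma^{-1}x_\infty$ is then standard normal, and we multiply it by the square root of the original covariance matrix. The additional error is $\prec1$ in each direction, by the operator norm inequality $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$.

**Step 2: The flow.** The spectrum of $\sigma$ lies in $[M,N+M]$. For $u\ge0$ define the commuting matrices
$$R=e^{-u\sigma^{-1}},\qquad S=(\sigma^2-R^2\Sigma)^{1/2},\qquad\Gamma=RS^{-1}.$$
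Then $S\ge MI$. On an eigenvector of $\sigma$ with eigenvalue $s$, the eigenvalue $g(s)$ of $\Gamma$ satisfies
$$g(s)^{-2}=s^2(e^{2u/s}-1)+M^2\ge2us+2u^2+M^2.\tag{4}$$

Let $Z$ be standard normal and independent of $X$, and let $p_u$ be the density of $W_u=RW+SZ$. This is the density at time $u$ of the diffusion with drift $-\sigma^{-1}x$ and diffusion coefficient $(2\sigma)^{1/2}$, started at $W+MZ$. Its Fokker–Planck equation reads
$$\partial_up_u+\operatorname{div}(p_uv_u)=0,\qquad v_u(x)=-\sigma^{-1}x-\sigma\nabla\log p_u(x).$$
Since $W$ is bounded, the Hessian of $\log p_u$ is bounded, so $v_u$ is Lipschitz, locally uniformly in $u$. Thus the solution of $\dot x_u=v_u(x_u)$, $x_0=W+MZ$, exists for all $u$ and has density $p_u$.

From $\nabla\log p_u(W_u)=-S^{-1}\mathrm E[Z\mid W_u]$ and $\sigma^2-S^2=R^2\Sigma$ we obtain, for a unit vector $a$,
$$\langle a,v_u(W_u)\rangle=-\mathrm E\big[\langle b,W-\Sigma\Gamma Z\rangle\mid W_u\big],\qquad b=\sigma^{-1}Ra.\tag{5}$$
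Note that
$$\|b\|\le\min(1/M,1/u),\qquad b^\top\Sigma_0b\le K.\tag{6}$$

The $L^p$ norm of (5) is at most $C_pN^2e^{-u/(N+M)}$. Hence $x_u$ converges to a vector $x_\infty\sim\mathcal N(0,\sigma^2)$, and
$$\|\langle a,x_\infty-x_0\rangle\|_{L^p}\le\int_0^\infty\|\langle a,v_u(W_u)\rangle\|_{L^p}\,du .$$
The ranges $u<N^{-2}$ and $u>(N+M)^2$ contribute $O(1)$ to this integral. Also $\langle a,x_0-W\rangle\prec1$. So it remains to show, uniformly in $u>0$, that
$$\langle a,v_u(W_u)\rangle\prec1/u.\tag{7}$$

**Step 3: A Stein identity.** Put
$$\eta_j=\sum_{i\in\Lambda:\,\|i-j\|<m}\xi_i,\qquad\mathcal E_j=\exp\big(-\langle\Gamma\eta_j,Z\rangle-\tfrac12\|\Gamma\eta_j\|^2\big).$$
We have $\|\eta_j\|\le M$, and (4) gives $\|\Gamma\eta_j\|\le\min(1,M/u)$. For a measurable $\phi$ with $|\phi|\le1$, a shift of $Z$ yields
$$\mathrm E\big[\langle b,\xi_j\rangle\mathcal E_j\,\phi(W_u)\big]=\mathrm E\big[\langle b,\xi_j\rangle\,\phi\big(R(W-\eta_j)+SZ\big)\big].$$
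The right side is at most $8\alpha_n\|b\|$ in absolute value, because $W-\eta_j$ involves only sites at distance at least $m$ from $j$.

So $\sum_j\mathrm E[\langle b,\xi_j\rangle\mathcal E_j\mid W_u]$ has $L^1$ norm at most $8N\alpha_n\|b\|$. Its $L^{2p}$ norm is at most $C_pN\|b\|$. By Hölder's inequality it is $\prec\|b\|\le1/u$. In view of (5), the bound (7) therefore follows from $\Theta\prec1/u$, where
$$\Theta=\sum_j\langle b,\xi_j\rangle(1-\mathcal E_j)-\langle b,\Sigma\Gamma Z\rangle .$$

**Step 4: The fluctuation of $\Theta$.** For fixed $X$, the $L^p$ norm of $1-\mathcal E_j$ is at most $C_p\|\Gamma\eta_j\|\le C_pM/u$. By Minkowski's inequality and (6),
$$\Big\|\sum_j\mathrm E\big[\langle b,\xi_j\rangle^2(1-\mathcal E_j)^2\mid Z\big]\Big\|_{L^p}\le C_p\frac{M^2}{u^2}\,b^\top\Sigma_0b\prec u^{-2}.$$
Each summand $\langle b,\xi_j\rangle(1-\mathcal E_j)$ is $\prec1/u$. Lemma 1 with $\zeta=Z$ gives $\Theta-\mathrm E[\Theta\mid Z]\prec1/u$.

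**Step 5: The conditional mean of $\Theta$.** Expanding $\mathcal E_j$, we get
$$\mathrm E[\Theta\mid Z]=\Big\langle\Gamma\Big(\sum_j\mathrm E\,\eta_j\xi_j^\top-\Sigma\Big)b,Z\Big\rangle-\sum_{k\ge2}\frac{(-1)^k}{k!}I_k(\mathcal T_k),\qquad\mathcal T_k=\sum_j\mathrm E\big[\langle b,\xi_j\rangle(\Gamma\eta_j)^{\otimes k}\big].$$
The matrix $\sum_j\mathrm E\,\eta_j\xi_j^\top-\Sigma$ has negligible norm, so the first term is $\prec1/u$.

Let $k\ge2$, and let $Q$ be a tensor of order $k$ and Euclidean norm one. By the Cauchy–Schwarz inequality and (6),
$$|\langle Q,\mathcal T_k\rangle|\le\sqrt K\Big(\sum_j\mathrm E\langle Q,(\Gamma\eta_j)^{\otimes k}\rangle^2\Big)^{1/2}.\tag{8}$$
We work in an eigenbasis of $\sigma$ with eigenvalues $s_i$. By (4), $g(s)\le(2us)^{-1/2}$ and $g(s)\le1/M$. Using the first bound for two factors and the second for the others gives
$$g(s_{i_1})\cdots g(s_{i_k})\le\frac{M^{2-k}}{2u\min_ls_{i_l}} .$$

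Split the multi-indices into $k$ classes, according to the first position $l$ at which this minimum is attained. The contribution of class $l$ to $\langle Q,(\Gamma\eta_j)^{\otimes k}\rangle$ is then
$$\frac{M^{2-k}}{2u}\big\langle Q_l\,\sigma^{-1}\eta_j,\ \eta_j^{\otimes(k-1)}\big\rangle .$$
Here $Q_l$ is a deterministic operator whose entries are bounded in absolute value by the corresponding entries of $Q$. Its Hilbert–Schmidt norm is thus at most one, and the contribution is at most $M\|Q_l\sigma^{-1}\eta_j\|/(2u)$ in absolute value. Since
$$\sum_j\mathrm E\,\eta_j\eta_j^\top\le M^2\Sigma_0\le KM^2\sigma^2,$$
we have $\sum_j\mathrm E\|Q_l\sigma^{-1}\eta_j\|^2\le KM^2$. Now (8) gives $\|\mathcal T_k\|\le kKM^2/(2u)$.

The series over $k\ge2$ therefore has $L^p$ norm at most
$$\frac{KM^2}{2u}\sum_{k\ge2}\frac{k\,p^{k/2}}{\sqrt{k!}} .$$
So it is $\prec1/u$, which proves (7). ∎

The next lemma plays the same role for two Gaussian vectors.

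**Lemma 2.** *Let $\Sigma\ge0$ be a deterministic matrix, and let $\Delta\ge1$, with $\|\Sigma\|+\Delta\le n^C$. Let $A$ be a random symmetric matrix such that*
$$\|(A-\Sigma)b\|\prec\Delta\big(\|\Sigma^{1/2}b\|+\Delta\|b\|\big)$$
*uniformly in deterministic $b$. If $Z$ is standard normal and independent of $A$, then $\langle a,(A_+^{1/2}-\Sigma^{1/2})Z\rangle\prec\Delta$, uniformly in deterministic unit vectors $a$.*

*Proof.* Put $\sigma=(\Sigma+\Delta^2I)^{1/2}$ and $\hat\sigma=(A+\Delta^2I)_+^{1/2}+i(A+\Delta^2I)_-^{1/2}$. Then $\hat\sigma^2-\sigma^2=A-\Sigma$ and $\|e^{-u\hat\sigma}\|\le1$. Integrating the derivative of $e^{-u\hat\sigma}(\hat\sigma-\sigma)e^{-u\sigma}$ gives
$$\hat\sigma-\sigma=\int_0^\infty e^{-u\hat\sigma}(A-\Sigma)e^{-u\sigma}\,du .$$
Apply the assumption to $b=e^{-u\sigma}a$. Since the spectrum of $\sigma$ lies in $[1,n^C]$,
$$\|(\hat\sigma-\sigma)a\|\prec\Delta\int_0^\infty\|\sigma e^{-u\sigma}\|\,du\prec\Delta .$$
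Now take real parts. We have $\|\operatorname{Re}\hat\sigma-A_+^{1/2}\|\le\Delta$ and $\|\sigma-\Sigma^{1/2}\|\le\Delta$. So $\|(A_+^{1/2}-\Sigma^{1/2})a\|\prec\Delta$, and this is the conditional standard deviation of the variable in question. ∎

From now on, $\xi_j=\varphi_j\otimes\psi(Y_j)$, and $\Sigma$, $\Sigma_0$ are defined as in Proposition 1. By (A2), (A3) and (1),
$$\|\xi_j\|\prec1,\qquad\|(I-P)Y_j\|\prec N^{-1/2},\qquad\Sigma_0\le c^{-1}\Sigma.\tag{9}$$
Lemma 1 and the equivalence of Gaussian moments give
$$|Y|_n+|G|_n\prec\sqrt N,\qquad|(I-P)Y|_n+|(I-P)G|_n\prec1,\qquad\operatorname{tr}\Sigma\prec N.\tag{10}$$
There are at most $N^2$ blocks, and $\sum_{k\le N}1/k\prec1$. So by (1) and Minkowski's inequality, every random vector $w$ satisfies
$$\langle a,w\rangle\prec\Delta\ \text{ uniformly in unit vectors }a\quad\Longrightarrow\quad\max_B\|J_Bw\|\prec\Delta.\tag{11}$$

Finally, $W(G)\sim\mathcal N(0,\Sigma)$. Any vector with this law can be written as $W(G)$ for a copy of $G$: sample $G$ from its conditional distribution, using new independent randomness.

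**Lemma 3.** *Let $G'$ be a copy of $G$ that is independent of a $\sigma$-field $\mathcal F$. If $U-T(G')\prec\delta$ with $\delta\ge N^{-1/2}$, then $\sup_x|\Pr(U\le x\mid\mathcal F)-F_n(x)|\prec\delta$.*

*Proof.* Fix $\varepsilon\in(0,1/4)$ and put $x_0=n^{-\varepsilon}$. The variable $\Pr(|U-T(G')|>n^\varepsilon\delta\mid\mathcal F)$ has negligible $L^p$ norms. So it suffices to show that $F_n(x_0)$ is negligible and that, for large $n$,
$$F_n(x+h)-F_n(x)\le2n^{7\varepsilon}h\qquad(x\ge x_0,\ h>0).\tag{12}$$

Fix $k$ and cut $\Lambda$ into slabs $B_1,\dots,B_k$ of nearly equal size. Choose a unit vector $e\in H$ with $\operatorname{var}\langle e,X_0\rangle>0$, and put $g_i=N^{-1/2}\sum_{j\in B_i}\langle e,G_j\rangle$. By (A3), the covariance matrix of $(g_i)_{i\le k}$ is bounded below, uniformly in large $n$. The same then holds for $(g_i-N^{-1}\#B_i\sum_lg_l)_{i<k}$. So this vector has a bounded density, and $F_n(x_0)\le C_kx_0^{k-1}$. As $k$ is arbitrary, $F_n(x_0)$ is negligible.

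Let $\Pi$ be the spectral projection of $\Sigma$ for the eigenvalues above $Nn^{-4\varepsilon}$. By (10), its rank $r$ is at most $n^{5\varepsilon}$ for large $n$. By (10) and (11), the symmetric convex event
$$\max_B\|J_B(I-\Pi)W(G)\|+|(I-P)G|_n\le\sqrt N\,x_0/8$$
has probability at least $1/2$. If, in addition, the $r$ standardized eigencoordinates of $\Pi W(G)$ lie in $[-n^{-C},n^{-C}]$ for a large constant $C$, then $T(G)\le x_0/2$ by (2). The Khatri–Šidák inequality gives
$$F_n(x_0/2)\ge\tfrac12(n^{-C}/2)^r\ge\exp(-n^{6\varepsilon}).$$
The function $\log F_n$ is concave on $(0,\infty)$. Its slope to the right of $x_0$ is therefore at most $2n^{6\varepsilon}/x_0$, which implies (12). ∎

### 4.2. Proofs of the main results

**Proof of Theorem 1.** By (9) and Proposition 1, we can construct $G$ with $\langle a,W(Y)-W(G)\rangle\prec1$ for unit vectors $a$. Then (2), (10) and (11) give $|Y-G|_n\prec1$. As $T_n=T(Y)$, the second statement follows from Lemma 3 with trivial $\mathcal F$. ∎

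**Proof of Theorem 2.** Write $VY=(V_jY_j)_j$ and $\omega_{ij}=\omega((i-j)/q)$. Note that $|\omega_{ij}|\le1$ and $\sum_i|\omega_{ij}|\le Cq^d$.

*Centering and projection.* The estimator $\hat\mu$ is constant on a block and on its complement. By (10), both values differ from $\mu$ by $\prec N^{-1/2}$. An intersection of blocks is a block, and $|V|_n\prec(Nq^d)^{1/2}$. Hence
$$|X^\star-VY|_n\prec q^{d/2}.$$
Given $X$, each block sum of $(I-P)VY$ is Gaussian, with second moment at most $Cq^d\sum_j\|(I-P)Y_j\|^2$. So (9) gives $|(I-P)VY|_n\prec q^{d/2}$.

Given $X$, the vector $W(VY)$ is centered Gaussian with covariance $\Sigma^\star=\sum_{i,j}\omega_{ij}\xi_i\xi_j^\top$. We compare $\Sigma^\star b$ with $\Sigma b$ for deterministic $b$.

*Fluctuation.* Partition $\Lambda$ by a grid of cubes $Q$ of side $qm$. Let $Q^+$ be the union of $Q$ and the cubes adjacent to it, and put
$$A_Q=\sum_{i\in Q}V_i\xi_i,\qquad A_Q'=\sum_{j\in Q^+}V_j\langle b,\xi_j\rangle,\qquad U_Q=\mathrm E[A_QA_Q'\mid X].$$
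By the choice of $m$, the $L^p$ norms of $\Sigma^\star b-\sum_QU_Q$ are negligible multiples of $\|b\|$. Lemma 1 with $\zeta=V$ gives $A_Q\prec q^{d/2}$ and $A_Q'\prec q^{d/2}\|b\|$. Hence $U_Q\prec q^d\|b\|$.

For the second moment, we separate the event $\|A_Q\|>n^\varepsilon q^{d/2}$, and then the pairs of sites at distance at least $m$. Up to negligible multiples of $\|b\|^2$, this gives
$$\mathrm E\|U_Q\|^2\le n^{2\varepsilon}q^d\,\mathrm E(A_Q')^2\le n^{2\varepsilon}q^dM\sum_{j\in Q^+}\mathrm E\langle b,\xi_j\rangle^2 .$$
Each site lies in at most $3^d$ of the sets $Q^+$. Lemma 1, applied to the $U_Q-\mathrm EU_Q$, yields
$$\|(\Sigma^\star-\mathrm E\Sigma^\star)b\|\prec q^{d/2}\big(\|\Sigma_0^{1/2}b\|+q^{d/2}\|b\|\big).\tag{13}$$

*Bias.* For a unit vector $a$,
$$a^\top(\mathrm E\Sigma^\star-\Sigma)b=\sum_{i,j}(\omega_{ij}-1)\,\mathrm E\langle a,\xi_i\rangle\langle b,\xi_j\rangle .$$
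Pairs at distance at least $m$ contribute a negligible multiple of $\|b\|$. The other pairs contribute at most $C(m/q)^\kappa M\|\Sigma_0^{1/2}a\|\,\|\Sigma_0^{1/2}b\|$. Since $\|\Sigma_0\|\prec N$,
$$\|(\mathrm E\Sigma^\star-\Sigma)b\|\prec\sqrt N\,q^{-\kappa}\|\Sigma_0^{1/2}b\|+\|b\|.\tag{14}$$

*Coupling.* On an enlarged space, write $W(VY)=(\Sigma^\star)^{1/2}Z$ with $Z$ standard normal and independent of $X$. Choose $G'$, independent of $X$, with $W(G')=\Sigma^{1/2}Z$. By (9), (13) and (14), Lemma 2 applies with $\Delta=\sqrt N\delta_n$. Together with (2), (10), (11) and the first step, this gives $|X^\star-G'|_n\prec\sqrt N\delta_n$.

Lemma 3 now shows that
$$\sup_x|\Pr(T_n^\star\le x\mid X)-F_n(x)|\prec\delta_n ,$$
and Theorem 1 gives $D_n\prec\delta_n$.

Since $F_n$ is continuous, we also get $F_n(c_n^\star)-(1-\alpha)\prec\delta_n$. Outside an event of negligible probability,
$$\{F_n(T_n)>1-\alpha+n^\varepsilon\delta_n\}\subseteq\{T_n>c_n^\star\}\subseteq\{F_n(T_n)\ge1-\alpha-n^\varepsilon\delta_n\}.$$
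The variable $F_n(T(G))$ is uniformly distributed, so the bound on the size follows from Theorem 1. ∎

**Proof of Corollary 1.** Condition (A1) is inherited from $U$, and (A3) follows from Remark 1. We verify (A2). Let $\nu$ be the measure with density $w$.

For $r=2^l$ with $l\ge1$, cut each axis of $\mathbb R^s$ into $r$ intervals of equal marginal $\nu$-mass. Let $\iota(x)\in\{1,\dots,r\}^s$ be the index of the cell containing $x$. For fixed $x$, the functions $1_{\{x\le y\}}$ and $1_{\{\iota(x)\le\iota(y)\}}$ of $y$ differ on a set of $\nu$-mass $O(1/r)$.

Apply (1) on the grid $\{1,\dots,r\}^s$, and write $B(y)=\{j:j\le\iota(y)\}$. The second function is the image of $\varphi_{\iota(x)}$ under the operator
$$z\mapsto\big(y\mapsto\langle a_{B(y)},z\rangle\big)\in L^2(\nu).$$
This operator has squared Hilbert–Schmidt norm $O(l^s)$, so its $(r+1)$-th singular value is $O((l^s/r)^{1/2})$. Thus all the functions $1_{\{x\le\cdot\}}$ are within $O(l^s2^{-l/2})$ of one subspace $H_l$ of dimension at most $2^l$.

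Choose an orthonormal basis such that, for every $l$, the span of its first $2^{l+2}$ vectors contains $H_l$. Then
$$\sum_{k>2^{l+2}}\langle1_{\{x\le\cdot\}},e_k\rangle^2\le Cl^{2s}2^{-l}\qquad\text{for all }x.$$
So $\sum_kk^\theta\langle X_0,e_k\rangle^2$ is bounded for each $\theta<1$. By Jensen's inequality, the same holds for $Y_0$. ∎

**Proof of Theorem 3.** By (A1) and Davydov's inequality, $\gamma$ decays faster than any power. By (A3), the spectral density $f$ of $X$ is bounded below.

We begin with two observations. Suppose that a centered stationary Gaussian field $E$ has spectral density at most $\epsilon^2\|\lambda\|^2$ on $[-\pi,\pi]^d$. Since $\|\lambda\|^2\le C\sum_l|1-e^{i\lambda_l}|^2$, Parseval's identity bounds the variance of each block sum by $C\epsilon^2n^{d-1}$. Hence
$$T(E)\prec\epsilon\,n^{-1/2}.\tag{15}$$

Generate $G$ from standard white noise with the filter $\sqrt f$. As $(\sqrt f-\tau)^2\le C\|\lambda\|^2$, (15) shows that $T(G)$ converges in distribution to $\tau T_\infty$. The limiting distribution function is continuous and takes values in $(0,1)$ on $(0,\infty)$. Each $\log F_n$ is concave. Comparing slopes, we find for every compact interval $\mathcal I\subset(0,\infty)$ and large $n$
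$$c|x-y|\le|F_n(x)-F_n(y)|\le C|x-y|\qquad(x,y\in\mathcal I).\tag{16}$$

*(a)* Realize the $X_j$ as the rescaled increments of $\mathbb B$ on the grid of mesh $1/n$, and put $\mathbb B_0(R)=\mathbb B(R)-\operatorname{vol}(R)\mathbb B([0,1]^d)$. Then $T_n$ is the maximum of $|\mathbb B_0|$ over grid rectangles, and the quantity to be estimated is $\Pr(T_n\le x<T_\infty)$. Hölder continuity gives $T_\infty-T_n\prec n^{-1/2}$. With (16), this proves the upper bound.

For the lower bound, put $\theta=n^{-2\varepsilon}$ and $h=(x/2)n^{-1/2-2\varepsilon}$. Consider the event that $x-h<T_n\le x$ and that $|\mathbb B_0(R)|\le n^\varepsilon\operatorname{vol}(R)^{1/2}$ for all grid rectangles. By (16), it has probability at least $ch$.

On this event, let $\hat R=(t_0,t]\times R'$ be a maximizing grid rectangle, and let $v$ be the $(d-1)$-dimensional volume of $R'$ (with $v=1$ if $d=1$). Then $v\ge(x/2)^2n^{-2\varepsilon}$, so $h':=(\theta v/n)^{1/2}\ge h$. Given $X$, the variable $\mathbb B_0((t_0,t-\theta/n]\times R')$ is normal with variance $(1-\theta)h'^2$. Its mean differs from $\mathbb B_0(\hat R)$ by
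$$\theta\,\big|\mathbb B_0((t-1/n,t]\times R')\big|\le h'.$$
So its absolute value exceeds $x$ with conditional probability bounded away from zero. Hence $\Pr(T_n\le x<T_\infty)\ge cn^{-1/2-2\varepsilon}$.

*(b)* Let $G^q$ be the centered Gaussian field with covariances $\omega(h/q)\gamma(h)$, and let $f_q$ be its spectral density. These are the covariances of $VY$. Conditioning on $V$ in (A3) shows that $\Sigma_0\le c^{-1}\mathrm E\Sigma^\star$ and that $f_q$ is bounded below.

By (13), Lemma 2 therefore applies with $\mathrm E\Sigma^\star$ in place of $\Sigma$ and with $\Delta=q^{d/2}$. As in the proof of Theorem 2, we obtain a version of $G^q$, independent of $X$, with $T_n^\star-T(G^q)\prec(q/n)^{d/2}$.

Put $r=\tau_q/\tau=1+O(q^{-\kappa})$. The function $f_q-r^2f$ vanishes at zero. Its Lipschitz constant is at most
$$C\sum_h\|h\|\,|\omega(h/q)-r^2|\,|\gamma(h)|=O(q^{-\kappa}).$$
Generate $G^q$ and a copy $G'$ of $G$ from the same white noise. Then $G^q-rG'$ has spectral density $(\sqrt{f_q}-r\sqrt f)^2\le Cq^{-2\kappa}\|\lambda\|^2$. By (15) and Lemma 3,
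$$\sup_x\big|\Pr(T_n^\star\le rx\mid X)-F_n(x)\big|\prec\delta_n':=(q/n)^{d/2}+q^{-\kappa}n^{-1/2}.\tag{17}$$

For $\beta<d/(d+2\kappa)$, we have $\delta_n'\le n^{-c}q^{-\kappa}$ for large $n$. The $(1-\alpha)$-quantile $x_n$ of $F_n$ stays in a compact subset of $(0,\infty)$. By (16) and (17), $|c_n^\star-rx_n|\le n^\varepsilon\delta_n'$ outside an event of negligible probability. Theorem 1 gives
$$\Pr(T_n>c_n^\star)-\alpha=F_n(x_n)-F_n(rx_n)+o(q^{-\kappa}).$$
The claim follows from (16), (3) and the identity $1-r=(\tau^2-\tau_q^2)/(\tau(\tau+\tau_q))$.

*(c)* The upper bound is Theorem 2. If $\beta<d/(d+2\kappa)$, then (16), (17) and Theorem 1 give $D_n\ge cq^{-\kappa}$ with probability tending to one. It remains to prove $\|D_n\|_{L^2}\ge(q/n)^{d/2}n^{-o(1)}$.

Define the seminorm $\Psi(x)=\mathrm E\,T\big((V_j(x_j-\bar x))_j\big)$ on $\mathbb R^\Lambda$, so that $\Psi(Y)=\mathrm E[T_n^\star\mid X]$. By Theorem 2, $\mathrm E\Psi(Y)=\mathrm ET(G)+o(1)$, which is bounded away from zero.

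Fix $\varepsilon\in(0,\beta)$, and partition $\Lambda$ by a grid of cubes of side $\ell=\lceil qn^{-\varepsilon}\rceil$. The number of cubes is $k\le(2n/\ell)^d$. Let $z\sim\mathcal N(0,I_k)$ be the standardized vector of the sums of $Y$ over the cubes. Write $Y=Az+Y'$ with $Y'$ independent of $z$. The field $Y'$ sums to zero on each cube, and its covariance matrix is at most $(\sup f)I$.

Let $j'$ denote the lowest corner of the cube that contains $j$. For every block $B$,
$$\sum_{j\in B}V_jY_j'=\sum_j\big(V_j1_B(j)-V_{j'}1_B(j')\big)Y_j' .$$
We have $\mathrm E(V_j-V_{j'})^2\le C(\ell/q)^\kappa$, and $1_B(j)\ne1_B(j')$ for at most $2d\ell n^{d-1}$ sites. Given $V$, the sum is thus Gaussian with variance $\prec N((\ell/q)^\kappa+\ell/n)$. Hence $\mathrm E\Psi(Y')\to0$.

Gaussian integration by parts and convexity give
$$\operatorname{cov}(\Psi(Y),\|z\|^2)=\mathrm E\langle z,\nabla_z\Psi(Az+Y')\rangle\ge\mathrm E\Psi(Y)-\mathrm E\Psi(Y')\ge c .$$
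As $\operatorname{var}\|z\|^2=2k$, it follows that $\operatorname{var}\Psi(Y)\ge c(q/n)^dn^{-d\varepsilon}$.

On the other hand, $T_n\prec1$ and $T_n^\star\prec1$. Integrating the distribution functions shows that $|\Psi(Y)-\mathrm ET_n|\le n^\varepsilon D_n$, up to a term with negligible $L^2$ norm. Since $\varepsilon$ is arbitrarily small, the proof is complete. ∎

**Proof of Theorem 4.** The kernel plays no role here, so we may take $m=q$. Write $[b]=\|\Sigma_0^{1/2}b\|+\|b\|$. Put $\tilde\Sigma=\sum_j\eta_j\xi_j^\top$, with $\eta_j$ as in Step 3 of Proposition 1.

The matrix $\mathrm E\tilde\Sigma-\Sigma$ has negligible norm. Since $\eta_j\prec1$, we have
$$\eta_j\langle b,\xi_j\rangle\prec\|b\|,\qquad\sum_j\mathrm E\|\eta_j\|^2\langle b,\xi_j\rangle^2\prec[b]^2 .$$
Lemma 1 gives $\|(\tilde\Sigma-\Sigma)b\|\prec[b]$.

Next, let $\chi_j=\xi_j-\hat\xi_j=N^{-1}\sum_l\varphi_j\otimes\psi(Y_l)$. Each summand has the law of $\xi_j$, so Lemma 1 yields
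$$\|\chi_j\|\prec N^{-1/2},\qquad\langle b,\chi_j\rangle\prec N^{-1/2}\|\langle b,\xi_j\rangle\|_{L^2}+N^{-1}\|b\| .$$
Thus $\sum_j|\langle b,\chi_j\rangle|\prec[b]$. The sum $\sum_j|\langle b,\xi_j\rangle|$ has mean at most $\sqrt N[b]$, and by Lemma 1 it deviates from its mean by $\prec[b]$. Therefore
$$\|(\hat\Sigma-\tilde\Sigma)b\|=\Big\|\sum_{\|i-j\|<m}\big(\hat\xi_i\langle b,\chi_j\rangle+\chi_i\langle b,\xi_j\rangle\big)\Big\|\prec[b].$$

By (9), Lemma 2 applies with $A=\hat\Sigma$ and $\Delta=1$. Choose $G'$, independent of $X$, with $W(G')=\Sigma^{1/2}Z$. Then (2), (10) and (11) give $T_n^\circ-T(G')\prec N^{-1/2}$. The bounds on the distance and on the size follow as in Theorem 2.

For the lower bound, compare white noise with standard deviations $1$ and $1+N^{-1/2}$. The Kullback–Leibler divergence of the two samples is bounded, so their total variation distance stays away from one. By (16), the two distribution functions of $T_n$ differ by at least $cN^{-1/2}$. Under one of the two laws, any estimator therefore has error at least $cN^{-1/2}/2$ with probability bounded away from zero. ∎
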